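# Where to Put the Exploratory Bonus in RLHF: An Exponential Gap Between Rejected and Chosen Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Exploratory Bonus (GEB) of Li, Oh and Li (2025) admits any decreasing function of a response's probability as a bonus. Its implementation evaluates that function on rejected responses only, a restriction described as theoretically harmless. We show that the restriction can be exponentially costly. Consider KL-regularized online RLHF with reward range $R$, where each policy response is compared with a reference response. For small regularization, every such rejected-only bonus has regret $\Omega(\min\{T,e^{R/2}\sqrt T\})$ on a class of two policies, however its weight is tuned. This holds even when the reference model has a constant win rate $w$ against the best response. Evaluating a suitable bonus on the **chosen** response instead gives regret $\tilde O(R\sqrt{CT\log N/w})$ for every class of $N$ policies with coverability $C$. No algorithm improves on this by more than a factor of $R$ and logarithms.

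## 1 Introduction

Online reinforcement learning from human feedback (RLHF) has to find good responses that the reference model rarely produces. A convenient approach adds an exploratory bonus to the DPO loss (Xie et al., 2024; Cen et al., 2024; Zhang et al., 2024). Li, Oh and Li (2025) place these methods in a large family, GEB, and certify its members through the sign of a mixed derivative. They do not bound regret.

Using GEB requires two choices: the *shape* of the bonus and its *placement*, meaning which response of a pair it is evaluated on. Li, Oh and Li allow any decreasing shape. They place the bonus on rejected responses to protect the likelihood of preferred ones, and argue in their Appendix E that this leaves the theory intact.

However, a comparison says little about *how* bad a very bad response is. A hypothesis can therefore collect bonus by lowering the reward of responses that always lose, while ignoring a better response that has never been tried. Exposing such a hypothesis can take about $e^R$ comparisons.

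The remedy is to evaluate the bonus on the chosen response. A bad reference response then enters the bonus only when it wins, and its wins are also the observations that measure its reward. Our contributions are:

1. We prove that every decreasing bonus placed on rejected responses pays $e^{R/2}$ in the coefficient of $\sqrt T$. We also show that two of GEB's three shapes can have linear regret under every placement.
2. We bound the regret of every placement and every shape of bounded distortion. For the bonus of Xie et al. (2024), the bound improves the known factor $e^{2R}$ to the sharp $e^{R/2}$. For the chosen-only placement, the exponential disappears.
3. We prove that the chosen-only bound is nearly optimal among all algorithms, jointly in the horizon, class size, coverability and reference win rate.

## 2 Preliminaries

**Online RLHF.** Prompts $x$ are drawn from $\rho$. Each has a finite set of at least two responses, on which $\pi_{\rm ref}(\cdot|x)$ is positive. Fix $\beta\in(0,1]$ and $R\ge1$. The learner knows a class $\mathcal R$ of $N\ge2$ rewards with values in $[0,R]$, containing the true reward $r^*$. Set
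$$\pi_r(y|x)\propto\pi_{\rm ref}(y|x)e^{r(x,y)/\beta},\qquad \Pi=\{\pi_r:r\in\mathcal R\},\qquad \pi^*=\pi_{r^*}.$$
For the KL-regularized objective, the suboptimality of a policy and the regret are
$$\operatorname{gap}(\pi)=\beta\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^*(\cdot|x)\big),\qquad \operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\operatorname{gap}(\pi_t).$$

We use the protocol of Xie et al. (2024), starting from $\pi_1=\pi_{\rm ref}$. Round $t$ draws $x_t\sim\rho$, $y_t\sim\pi_t$ and $y_t'\sim\pi_{\rm ref}$. The response $y_t'$ is chosen with probability $\sigma(r^*(x_t,y_t')-r^*(x_t,y_t))$, where $\sigma$ is the sigmoid. Let $\ell_t(r)$ be the negative log-likelihood of the label under $r$. This is the DPO loss of $\pi_r$ (Rafailov et al., 2023). We often suppress $x$.

**Coverability and win rate.** Define
$$\bar\pi(y|x)=\max_{\pi\in\Pi\cup\{\pi_{\rm ref}\}}\pi(y|x),\qquad C=\mathbb E_x\sum_y\bar\pi(y|x).$$
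An instance has *reference win rate at least $w$* if
$$\mathbb E_{y'\sim\pi_{\rm ref}}\,\sigma\big(r^*(x,y')-r^*(x,y)\big)\ge w\qquad\text{for all }x,y.$$
A reference model that is often decent and sometimes terrible has constant $w$ and large $R$.

**Why one response comes from the reference.** Our lower bounds concern $\beta\le1/(4\log T)$, the small-$\beta$ regime that motivates exploratory bonuses. In this regime, drawing both responses from a single member of $\Pi\cup\{\pi_{\rm ref}\}$ fails for every learner.

To see this, take $\pi_{\rm ref}=(1-2\nu,\nu,\nu)$ with $\nu=e^{-1/(2\beta)}$, and rewards $(0,1,0)$ and $(0,0,1)$. Each of the three policies puts mass $1-O(T^{-2})$ on one response. With probability $1-O(1/T)$, every pair consists of two identical responses. The labels are then uninformative, so one of the two rewards forces linear regret.

## 3 Bonus Placement and How It Can Fail

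We first describe the design choices (Section 3.1). We then show how the placement (Section 3.2) and the shape (Section 3.3) can each cause failure.

### 3.1 Shape and Placement

Under reverse KL, a GEB whose function $u$ depends only on $\pi(y|x)$ equals $\phi(\pi(y|x))$ up to constants, with $\phi=u$ decreasing.

**Definition 3.1 (Placement).** A placement is a pair $(\lambda_+,\lambda)\in[0,1]^2$. Put $\eta_s=\lambda_+$ if the reference response $y_s'$ is chosen, and $\eta_s=\lambda$ if it is rejected. The algorithm plays $\pi_{t+1}=\pi_{r_{t+1}}$, where
$$r_{t+1}\in\arg\min_{r\in\mathcal R}\sum_{s\le t}\Big\{\ell_s(r)-\kappa_t\beta\big[(1-\eta_s)\phi(\pi_r(y_s))+\eta_s\phi(\pi_r(y_s'))\big]\Big\}.\tag{1}$$

The rejected-only placement is $(0,1)$ and the chosen-only placement is $(1,0)$. Using both responses gives $(\frac12,\frac12)$. The XPO algorithm of Xie et al. (2024) uses $(1,1)$ with $\phi=-\log$.

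**Definition 3.2 (Distortion).** For continuously differentiable $\phi$ with $\phi'<0$, let
$$\psi(p)=-p\,\phi'(p),\qquad D=\frac{\sup_{0<p<1}\psi(p)}{\inf_{0<p<1}\psi(p)}.$$

> **Implication.** For a bonus $\sum_y\pi_s(y)\phi(\pi(y))$ with sampling distribution $\pi_s$, GEB's optimism condition reduces to $\phi'<0$. It does not distinguish placements, and it does not constrain $D$.

### 3.2 Failure on Rejected Responses

**Theorem 3.1 (Cost of rejected responses).** There are absolute constants $c,R_0,T_0>0$ with the following property. Let $R\ge R_0$, $T\ge T_0$ and $\beta\le1/(4\log T)$. Take any nonincreasing $\phi:(0,1)\to\mathbb R$ and any placement with $\lambda\ge T^{-1/2}$. Then there is a one-prompt instance with $N=2$, $C\le3$ and reference win rate at least $1/12$ on which
$$\operatorname{Reg}(T)\ge c\,\lambda\min\{T,\ e^{R/2}\sqrt T\}.$$
This holds for every rule that selects $\kappa_t\ge0$ from the instance and the past observations.

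The proof is in Appendix B.1. The exponential multiplies $\sqrt T$, so it persists beyond an initial learning phase.

> **Intuition.** The true policy moves mass to a novel response, which lowers the probability of ordinary responses and earns some bonus. A wrong policy omits the novel response and slightly lowers the reward of a very bad one. It earns more bonus, and the comparisons can barely detect its error. Once the likelihood also favors the wrong policy, no value of $\kappa_t$ selects the true one.

### 3.3 Failure Under Unbounded Distortion

**Theorem 3.2 (Cost of the shape).** Suppose that $\psi(p)\to0$ or $\psi(p)\to\infty$ as $p\to0$. Let $T\ge12$ and $\beta=1/(4\log T)$. There is a two-prompt instance with $R=1$, $N=2$ and $C\le3$ on which
$$\operatorname{Reg}(T)\ge (T-1)/20$$
for every placement and all $\kappa_t>0$. For $\phi(p)=-p$ and $\phi(p)=1/p$, the instance needs only $O(T^4)$ responses.

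The proof is in Appendix B.2. For these two GEB shapes, regret can thus remain linear for a time exponential in the response length.

## 4 Exploratory Bonus on Chosen Responses

The two failures suggest taking $\lambda=0$ and $D<\infty$. We show that these conditions suffice, using an analysis that covers every placement.

**Formulation.** Assume $D<\infty$ and rescale $\phi$ so that $1\le\psi\le D$. Define
$$\Lambda=\min\{w^{-(1+\beta)},\,e^R\}+\lambda^2e^R.\tag{2}$$
Let $b_s(r)$ be $\beta$ times the square bracket in (1) evaluated at $r^*$, minus the same quantity at $r$. It is the bonus advantage of the truth over $r$ in round $s$.

Write $a_r(y,y')=r(y')-r(y)$ and $a^*=a_{r^*}$. The Hellinger distance between two label distributions is given by
$$H(a,b)^2=\big(\sqrt{\sigma(a)}-\sqrt{\sigma(b)}\big)^2+\big(\sqrt{\sigma(-a)}-\sqrt{\sigma(-b)}\big)^2.$$
For $q,r\in\mathcal R\cup\{0\}$, where $\pi_0=\pi_{\rm ref}$, define the nonnegative quantities
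$$f_r(y)^2=\mathbb E_{y'\sim\pi_{\rm ref}}H(a^*,a_r)^2,\qquad W_q(y)^2=192\Lambda\Big[2+\Big(\frac{\pi_{\rm ref}(y)}{\pi_q(y)}\Big)^\beta\Big],$$
$$\mathcal H(q,r)^2=\mathbb E_{x,\,y\sim\pi_q}f_r(y)^2,\qquad \varepsilon(q)=\mathbb E_{x,\,y\sim\pi_q}\min\{1,W_q(y)f_q(y)\}.$$
Thus $\mathcal H(q,r)$ is the prediction error of $r$ on data from $\pi_q$. The quantity $\varepsilon(q)$ is a weighted prediction error of $q$ on its own data.

**The bonus advantage controls suboptimality.** The next lemma is the main step. When $\lambda=0$, it does not pay for the smallest slope of the sigmoid.

**Lemma 4.1 (Calibration).** Let $q\in\mathcal R\cup\{0\}$ and $r\in\mathcal R$. In a round $s$ played with $\pi_q$,
$$\mathbb E\,b_s(r)\ge\operatorname{gap}(\pi_r)-4DR\big[24\sqrt\Lambda\,\mathcal H(q,r)+\varepsilon(q)+\varepsilon(r)\big].$$

The proof is in Appendix C.1. A past policy may itself have produced a terrible response whose reward cannot be measured. That policy's own reward model must then have predicted the comparison badly, so the error can be charged to $\varepsilon(q)$.

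**The chosen-only placement removes the exponential.**

**Theorem 4.2 (Regret of every placement).** Let $L=1+\log T$, and run (1) with the constant weight
$$\kappa=\frac1{100DRL}\sqrt{\frac{\log N}{\Lambda CT}}.$$
For every $\beta\in(0,1]$ and every instance with reference win rate at least $w$,
$$\operatorname{Reg}(T)\le850\,DRL^2\sqrt{\Lambda\,CT\log N}.$$
In particular, the chosen-only placement satisfies
$$\operatorname{Reg}(T)\le850\,DRL^2\sqrt{\frac{CT\log N}{w^{1+\beta}}}.$$

The proof is in Appendix C.2. On the instances of Theorem 3.1, the chosen-only logarithmic bonus has regret $O(R\sqrt T\log^2T)$. The same bound holds for any placement with $\lambda=0$, including the one that uses only the policy's own response.

**No learner does much better.** The next result applies to arbitrary learners in the protocol, including those that play policies outside $\Pi$.

**Theorem 4.3 (Minimax lower bound).** There are absolute constants $c,c_0>0$ with the following property. Let $d\ge1$ and $K\ge2$ be integers, and suppose
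$$0<w\le\tfrac18,\qquad T\ge c_0dK/w,\qquad R\ge1+\log(1/w),\qquad \beta\le1/(4\log T).$$
There is a class with $\log N\le d\log T$ and $C\le K+2$, all of whose members have reference win rate at least $w$, such that every learner has
$$\operatorname{Reg}(T)\ge c\sqrt{dKT/w}$$
for some $r^*$ in the class.

The proof is in Appendix C.3. Here $w\ge1/T$, so $w^{-\beta}\le e^{1/4}$. For constant $D$, the chosen-only bound is therefore optimal in this regime up to a factor $O(R\log^{5/2}T)$.

**Earlier bonuses as special cases.** Tables 1 and 2 apply the results to existing designs in the small-$\beta$ regime.

*Table 1: Worst-case coefficient of $\sqrt T$ for bounded $D$, omitting $R$, $C$, $\log N$ and $\log T$.*

| Placement | $\lambda$ | Coefficient |
|---|---|---|
| Rejected only (GEB) | $1$ | $e^{R/2}$, even for constant $w$ |
| Both responses (GEB's ablation) | $1/2$ | $e^{R/2}$, even for constant $w$ |
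| Reference only (XPO) | $1$ | $e^{R/2}$, even for constant $w$ |
| Chosen only | $0$ | $w^{-1/2}$ |

*Table 2: The logarithmic bonus and GEB's three reverse-KL shapes.*

| $\phi(p)$ | $\psi(p)$ | $D$ | With the chosen-only placement |
|---|---|---|---|
| $-\log p$ | $1$ | $1$ | nearly minimax optimal |
| $\operatorname{arctanh}(1-p)$ | $1/(2-p)$ | $2$ | nearly minimax optimal |
| $-p$ | $p$ | $\infty$ | linear worst-case regret |
| $1/p$ | $1/p$ | $\infty$ | linear worst-case regret |

> **Takeaways.** The GEB family contains nearly optimal algorithms, but its optimism condition does not identify them. It suffices to keep $-p\phi'(p)$ between two positive constants and to give no weight to rejected reference responses.

## 5 Conclusion

Moving the exploratory bonus from the rejected response to the chosen one replaces an exponential in the reward range by a dependence on the reference win rate. That dependence is unavoidable when comparisons are made against the reference model.

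The results are worst-case statements about exact minimization under reverse KL. Theorem 3.1 does not cover shapes that also depend on $\pi_{\rm ref}$, and we report no experiments. There is no conflict with the ablation of Li, Oh and Li, which compares two placements that both have $\lambda>0$.

## A Related Works

**Exploratory bonuses.** Objective (1) descends from reward-biased maximum likelihood (Kumar and Becker, 1982). The closest guarantee is that of XPO (Xie et al., 2024). It uses the same protocol and coverability, also covers deterministic MDPs, and carries a factor $e^{2R}$. Cen et al. (2024) introduced a calibration distribution for the bonus, and a placement can be viewed as a choice of that distribution. Liu et al. (2024) use chosen responses in an offline regularizer of the opposite sign.

**Dependence on the reward range.** Chen et al. (2025) avoid the exponential by combining a saturating, preference-based bonus with updates of the comparison policy. Li and Yan (2025) compare successive policies and obtain regret of order $T^{(\beta+1)/(\beta+2)}$ in multi-armed bandits. Theorem 4.2 keeps both the fixed reference and the logarithmic bonus, and bounds regularized regret for any finite class. Using the local slope of the sigmoid in place of its minimum is an idea from logistic bandits (Faury et al., 2020).

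Zhang et al. (2026) study data-dependent bonuses. Wu et al. (2026) prove logarithmic regret for an optimistic algorithm. Theorem 4.3 shows that, for small $\beta$, no logarithmic bound can be polynomial in $C$, $\log N$ and $1/\beta$ alone, even for constant $R$.

**Borrowed techniques.** Appendix C.2 follows the outline of the XPO analysis, with the likelihood argument of T. Zhang (2006) and the coverability potential of Xie et al. (2023). Hiding a good response under exponentially small reference mass comes from XPO's lower bound for passive exploration. Appendix C.3 uses the change-of-measure method of Auer et al. (2002).

## B Proofs of the Failure Results

We use the gambler's-ruin fact that a $\pm1$ walk started at zero, with up-probability $p>1/2$, never becomes negative with probability $1-(1-p)/p$.

### B.1 Proof of Theorem 3.1

**The instance.** Put
$$k=\lceil2/\lambda\rceil,\qquad \delta=\tfrac1{200}\min\{1,\sqrt{e^R/T}\},\qquad \Delta=\frac{\delta}{2k+1}\ge\frac{\lambda\delta}7.$$
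Since $\lambda\ge T^{-1/2}$, we have $T\Delta\ge\min\{\sqrt T,e^{R/2}\}/1400$. This exceeds any prescribed constant once $R_0$ and $T_0$ are large.

There is one bad response $g$, one novel response $n$, and $M$ equally likely ordinary responses, each denoted $o$. Adding $R-1$ to the rewards below places them in $[0,R]$ and changes nothing else.

| | $g$ | ordinary responses | $n$ |
|---|---|---|---|
| total reference mass | $2/3$ | $1/3-\nu$ | $\nu$ |
| true reward $r^*$ | $1-R+\delta$ | $0$ | $1$ |
| wrong reward $r$ | $1-R$ | $0$ | $0$ |

The normalizing constants of $\pi_r$ and $\pi^*$ are
$$Z=\tfrac13+\tfrac23e^{(1-R)/\beta},\qquad Z^*=\tfrac13+\tfrac23e^{(1-R+\delta)/\beta}+\nu(e^{1/\beta}-1).$$
Choose $\nu$ so that $Z^*=e^{\Delta/\beta}Z$. For $R\ge5$ we have $e^{(1-R+\delta)/\beta}\le T^{-12}$, so $\nu(e^{1/\beta}-1)\ge\Delta/3-T^{-12}>0$. Since $Z\le1/2$, we also have $\nu\le e^{(\Delta-1)/\beta}\le T^{-2}$. None of these quantities depends on $M$.

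The win rate is at least $\sigma(-1)/3>1/12$, and $C\le3$ because $\bar\pi$ is a maximum of three policies. Both $\pi_r(g)$ and $\pi^*(g)$ are at most $2T^{-12}$, and $\pi_r(n)\le3T^{-2}$. Hence
$$\operatorname{gap}(\pi_r)=\Delta+\mathbb E_{\pi_r}(r-r^*)\ge\Delta/2,\qquad \pi^*(n)\ge1-e^{-\Delta/\beta}-2T^{-12}\ge\Delta/2.\tag{3}$$

**Adapting the instance to $\phi$.** The interval $[\log\pi_r(g),\log\pi^*(g)]$ has length $2k\Delta/\beta$. Let $G=\phi(\pi_r(g))-\phi(\pi^*(g))\ge0$, and split the interval into $k$ equal pieces. On some piece $I=[v,v+2\Delta/\beta]$, the function $\phi\circ\exp$ drops by at most $G/k$.

Let $P\ge1/2$ be the total ordinary mass under $\pi_r$, and put $M_0=Pe^{-v-2\Delta/\beta}\ge T^{12}/4$. The interval $[M_0,M_0e^{\Delta/\beta}]$ has length at least $M_0\Delta\ge1$. Choose an integer $M$ in it. Since $\pi_r(o)=P/M$ and $\pi^*(o)=e^{-\Delta/\beta}\pi_r(o)$, the logarithms of both probabilities lie in $I$. Therefore
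$$0\le G_o:=\phi(\pi^*(o))-\phi(\pi_r(o))\le\lambda G/2.$$
The bonus advantage of $r$ over $r^*$ is thus $G$ on $g$ and $-G_o$ on $o$. It is nonnegative on $n$, because $\pi_r(n)<\pi^*(n)$.

**The bonus favors the wrong policy.** Generate labels from independent uniform variables $\xi_t$, with $y_t'$ winning when $\xi_t\le\sigma(a^*)$. The only exception is the first pair of type $\{n,o\}$, whose label uses a separate independent coin with the correct bias. Let $\tau$ be the round of that pair, with $\tau=T+1$ if there is none.

Call round $t$ *favorable* if $y_t'=g$ and $\xi_t>e^{2-R}$. In a favorable round, either both responses are $g$ or the reference response $g$ is rejected. The round's bonus advantage for $r$ is then at least $\lambda G-G_o\ge G_o$. In any other round it is at least $-G_o$.

Rounds are favorable independently, with probability at least $0.65$. So with probability at least $0.4$, favorable rounds make up at least half of every prefix. Independently, the separate coin makes $n$ lose with probability $\sigma(-1)>1/4$. Let $E$ be the intersection of these events. Then $\Pr(E)\ge0.1$, and on $E$ the cumulative bonus weakly favors $r$ at all times.

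**The likelihood does not correct it.** Let $U_t=\ell_t(r)-\ell_t(r^*)$. For large $R_0$ and $T_0$, each of the following events has probability at most $0.01$.

1. *Some draw from $\pi_{\rm ref}$ or $\pi_r$ equals $n$.* This has probability at most $4/T$.
2. *More than $e^{R-1}/10$ rounds before $\tau$ have $y_t=n$.* Whenever $y_t=n$, the opponent is ordinary with probability at least $1/4$, so the count has a geometric tail.
3. *The policy $\pi^*$ is played in more than $T/2$ rounds before $\tau$.* By (3), this has probability at most $(1-\Delta/8)^{T/2}$.
4. *Some partial sum of the $U_t$ over pairs of type $\{g,o\}$ exceeds $0.4$.*

To bound the fourth event, consider a pair $\{g,o\}$. If $o$ wins, then $|U_t|\le\delta e^{2-R}$. If $g$ wins, which has probability at most $e^{2-R}$, then $|U_t|\le\delta$. Conditionally on the past and the pair, $\mathbb EU_t^2\le2\delta^2e^{2-R}$. Also $\mathbb Ee^{-U_t}=1$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$, so $\mathbb EU_t\le\mathbb EU_t^2$. The total drift and the total martingale variance are therefore each at most $2T\delta^2e^{2-R}<4\cdot10^{-4}$. The martingale maximal inequality gives the claim.

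With probability at least $0.06$, the event $E$ holds and none of these four events occurs. Work on this event.

Pairs of two responses of the same type have $U_t=0$. A pair $\{g,n\}$ has $U_t\le e^{1-R}$ if $n$ wins and $U_t<0$ otherwise, so such pairs contribute at most $0.1$ before $\tau$. If $\tau\le T$, then $U_\tau=\log(2\sigma(-1))<-0.6$. Consequently
$$\sum_{s\le t}U_s<0.4+0.1-0.6<0$$
for every $t\ge\tau$, as long as $n$ is not drawn again.

Both terms of (1) now favor $r$, the likelihood strictly. So $r$ is the unique minimizer for every $\kappa_t\ge0$. Neither $\pi_r$ nor $\pi_{\rm ref}$ draws $n$, so by induction $\pi_r$ is played in every round after $\tau$.

Whether or not $\tau\le T$, the policy $\pi_r$ is therefore played at least $T/2-2$ times. By (3),
$$\operatorname{Reg}(T)\ge0.06\,(T/2-2)\,\Delta/2\ge c\lambda\min\{T,e^{R/2}\sqrt T\}.\qquad\square$$

### B.2 Proof of Theorem 3.2

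Take prompts $x_1,x_2$ with probabilities $1/4$ and $3/4$. Prompt $x_i$ has one novel response of reference mass $\nu_i$, where $\nu_1=T^{-2}$ and $\nu_2=T^{-6}$. It also has $M_i$ ordinary responses, each of mass $p_i=(1-\nu_i)/M_i$.

The true reward $r^*$ equals one on the novel response of $x_1$ and zero elsewhere. The wrong reward $r$ equals one on the novel response of $x_2$ and zero elsewhere.

Since $e^{1/\beta}=T^4$, the nontrivial normalizing constants are $Z_i=1+\nu_i(T^4-1)>1$. Put
$$G_i=\phi(p_i/Z_i)-\phi(p_i)=\int_{p_i/Z_i}^{p_i}\psi(p)\,\frac{dp}p>0.$$
On a pair of ordinary responses, the two likelihoods agree. Under every placement, the bonus advantage of $r$ is $-G_1$ at $x_1$ and $G_2$ at $x_2$.

If $\psi\to0$, take $M_2=2$ and $M_1$ large. If $\psi\to\infty$, take $M_1=2$ and $M_2$ large. The $Z_i$ do not depend on the $M_i$, so in either case we obtain $G_2>G_1$. For $\phi=-p$, we have $G_1\le1/M_1$ and $G_2=\Omega(T^{-2})$. For $\phi=1/p$, we have $G_1=O(T^2)$ and $G_2=\Omega(M_2T^{-2})$. Thus $O(T^4)$ responses suffice for both.

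With probability at least $2/3$, the prompt $x_2$ makes up at least half of every prefix. With probability at least $1-2/T$, no draw from $\pi_{\rm ref}$ or $\pi_r$ is novel. Both events hold with probability at least $1/2$. On their intersection, induction shows that $r$ is the unique minimizer after every round. Finally,
$$\operatorname{gap}(\pi_r)\ge\tfrac14(\beta\log Z_1-\nu_1)\ge\tfrac14(\tfrac12-T^{-2})\ge\tfrac1{10}.\qquad\square$$

## C Proofs of the Guarantee and Its Optimality

The definition of $W_q$ gives $\pi_qW_q^2=192\Lambda(2\pi_q+\pi_q^{1-\beta}\pi_{\rm ref}^\beta)$. Hence, for every prompt,
$$\sum_y\pi_q(y)W_q(y)^2\le576\Lambda,\qquad \pi_q(y)W_q(y)^2\le576\Lambda\,\bar\pi(y).\tag{4}$$
The first bound uses Hölder's inequality and $\beta\le1$.

### C.1 Proof of Lemma 4.1

**Step 1: an inequality for three logits.** We claim that for all real $a,b,c$,
$$\min\{1,|a-b|\}\le8\big(1+e^{-a/2}+e^{c/2}\big)\big(H(a,b)+H(a,c)\big).\tag{5}$$

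Let $\vartheta(a)=\arctan e^{a/2}\in(0,\pi/2)$, so that $\sigma(a)=\sin^2\vartheta(a)$. Then
$$H(a,b)=2\sin\frac{|\vartheta(a)-\vartheta(b)|}2\ge0.9\,|\vartheta(a)-\vartheta(b)|.$$
We have $\vartheta'(a)=1/[2(e^{a/2}+e^{-a/2})]$, and $\vartheta'(u)\ge e^{-1/2}\vartheta'(a)$ whenever $|u-a|\le1$. Integrating gives
$$\min\{1,|a-b|\}\le4(e^{a/2}+e^{-a/2})H(a,b).\tag{6}$$

Write $c_+=\max\{c,0\}$. If $a\le c_++1$, then $e^{a/2}\le2(1+e^{c/2})$, and (5) follows from (6). Otherwise $H(a,c)\ge H(c_+,a)$. Applying (6) to the pair $(c_+,a)$ gives $1\le8e^{c_+/2}H(a,c)$, which again implies (5).

**Step 2: two weightings of the reference.** Fix $x$ and $y$. Expectations in this step are over $y'\sim\pi_{\rm ref}$. Let $v=\pi_q/\pi_{\rm ref}$, so that $\mathbb Ev(y')=1$ and $e^{a_q}=(v(y')/v(y))^\beta$. Call a weight $\theta(y')\ge0$ *admissible* if
$$\mathbb E\theta\le1,\qquad \mathbb E\big[\theta^2(1+e^{-a^*}+e^{a_q})\big]\le\Lambda\big(2+v(y)^{-\beta}\big).$$
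Since $|a_r-a^*|\le2R$, we have $|a_r-a^*|\le2R\min\{1,|a_r-a^*|\}$. Apply (5) with $(a,b,c)=(a^*,a_r,a_q)$, then the Cauchy–Schwarz and Minkowski inequalities. For admissible $\theta$ this gives
$$\mathbb E\big[\theta\,|a_r-a^*|\big]\le2R\,F_{q,r}(y),\qquad F_{q,r}:=\min\{1,W_q(f_r+f_q)\}.\tag{7}$$

The first weight is a common baseline that depends on neither $y$ nor $q$. If $w^{-(1+\beta)}\le e^R$, take
$$\theta_1(y')=e^{r^*(y')}/\mathbb Ee^{r^*}.$$
The win-rate assumption and $\sigma(a)\le e^a$ give $\theta_1\le1/w$ everywhere. Since $\theta_1(y')e^{-a^*}=\theta_1(y)$, both $\mathbb E\theta_1^2$ and $\mathbb E[\theta_1^2e^{-a^*}]$ are at most $1/w$. By Hölder's inequality,
$$\mathbb E[\theta_1^2v^\beta]\le w^{-(1+\beta)}\,\mathbb E[\theta_1^{1-\beta}v^\beta]\le w^{-(1+\beta)}.$$
So $\theta_1$ is admissible. If instead $w^{-(1+\beta)}>e^R$, take $\theta_1\equiv1$, which is admissible because $e^{-a^*}\le e^R$ and $\mathbb Ev^\beta\le1$. In both cases $\mathbb E\theta_1=1$.

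The second weight is the conditional mean of $\eta_s$:
$$\theta_2=\lambda_+\sigma(a^*)+\lambda\sigma(-a^*)\le1.$$
Jensen's inequality gives $\theta_2^2\le\sigma(a^*)+\lambda^2$, and hence
$$\theta_2^2e^{-a^*}\le1+\lambda^2e^R\le\Lambda.$$
Together with $\mathbb Ev^\beta\le1$, this makes $\theta_2$ admissible. This is the only estimate that depends on the placement.

**Step 3: the bonus advantage.** Let $h_r(y)=\beta\log(\pi_r(y)/\pi^*(y))$. Then
$$|h_r|\le2R,\qquad h_r(y')-h_r(y)=a_r-a^*.$$
The quantity $k_r(x)=\mathbb E_{y\sim\pi_r}h_r(y)$ is nonnegative, and its mean over $x$ is $\operatorname{gap}(\pi_r)$.

Apply the mean value theorem to $\phi\circ\exp$. For any response $z$, there is $\omega\in[1,D]$ with
$$\beta\big[\phi(\pi^*(z))-\phi(\pi_r(z))\big]=\omega h_r(z)\ge k_r-D|h_r(z)-k_r|.$$
In particular $|b_s(r)|\le2DR$. With $\mu_r=\mathbb E_{\pi_{\rm ref}}[\theta_1h_r]$, the triangle inequality gives
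$$b_s(r)\ge k_r-D\Big(|h_r(y_s)-\mu_r|+|\mu_r-k_r|+\eta_s|h_r(y_s')-h_r(y_s)|\Big).$$

We bound the three error terms using (7).

- With $\theta_1$, the first is at most $2RF_{q,r}(y_s)$.
- With $\theta_1$ and $r$ in place of $q$, the second is at most $2R\,\mathbb E_{y\sim\pi_r}F_{r,r}(y)$. Its mean over $x$ is at most $4R\varepsilon(r)$.
- With $\theta_2$, the third has conditional mean at most $2RF_{q,r}(y_s)$ given $(x_s,y_s)$.

Finally, $F_{q,r}\le W_qf_r+\min\{1,W_qf_q\}$. By Cauchy–Schwarz and (4),
$$\mathbb E_{x,\,y\sim\pi_q}F_{q,r}(y)\le24\sqrt\Lambda\,\mathcal H(q,r)+\varepsilon(q).$$
Combining these bounds proves the lemma. $\square$

### C.2 Proof of Theorem 4.2

Set $r_1=0$, and write
$$A=DR\sqrt\Lambda,\qquad \varepsilon_t=\varepsilon(r_t),\qquad S_t=\sum_{s<t}\mathcal H(r_s,r_t)^2,\qquad S=\sum_{t\le T}S_t.$$

**Step 1: the minimizer.** Fix $r\in\mathcal R$. Let $U_s(r)=\ell_s(r)-\ell_s(r^*)$, let $\mathbb E_s$ denote expectation given the rounds before $s$, and put $\bar b_s(r)=\mathbb E_sb_s(r)$. The definition of $H$ and Hoeffding's lemma give
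$$\mathbb E_se^{-U_s(r)/2}=1-\tfrac12\mathcal H(r_s,r)^2,\qquad \mathbb E_se^{-\kappa b_s(r)/2}\le e^{-\kappa\bar b_s(r)/2+\kappa^2D^2R^2/2}.$$
By Cauchy–Schwarz, $e^{X_t(r)}$ is a supermartingale, where
$$X_t(r)=\frac14\sum_{s\le t}\Big[\mathcal H(r_s,r)^2+\kappa\bar b_s(r)-\kappa^2D^2R^2-U_s(r)-\kappa b_s(r)\Big].$$
Jensen's inequality yields $\mathbb EX_t(r_{t+1})\le\log\sum_r\mathbb Ee^{X_t(r)}\le\log N$.

Comparing $r_{t+1}$ with $r^*$ in (1) shows that $\sum_{s\le t}[U_s(r_{t+1})+\kappa b_s(r_{t+1})]\le0$. Therefore
$$\mathbb E\Big[S_{t+1}+\kappa\sum_{s\le t}\bar b_s(r_{t+1})\Big]\le4\log N+t\kappa^2A^2.$$

Insert Lemma 4.1 with $q=r_s$, and use $96A\mathcal H\le\mathcal H^2/(2\kappa)+4608\kappa A^2$. Dividing by $\kappa t$ gives
$$\mathbb E\operatorname{gap}(\pi_{t+1})\le\frac{4\log N}{\kappa t}+4609\kappa A^2+\mathbb E\Big[4DR\Big(\varepsilon_{t+1}+\frac1t\sum_{s\le t}\varepsilon_s\Big)-\frac{S_{t+1}}{2\kappa t}\Big].$$
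Sum over $t<T$, using $\sum_{t<T}1/t\le L$ and $\operatorname{gap}(\pi_1)\le2R$:
$$\operatorname{Reg}(T)\le2R+\frac{4L\log N}\kappa+4609\kappa A^2T+\mathbb E\Big[8DRL\sum_{t\le T}\varepsilon_t-\frac S{2\kappa T}\Big].\tag{8}$$

**Step 2: coverability.** For each $(x,y)$, let $\Gamma_t=\sum_{s<t}\pi_s(y|x)$. The rounds with $\Gamma_t<\bar\pi(y|x)$ have total mass $\sum\pi_t(y|x)\le2\bar\pi(y|x)$. They therefore contribute at most $2C$ to $\sum_t\varepsilon_t$.

In the remaining rounds $\pi_t/\Gamma_t\le1$, so $\pi_t/\Gamma_t\le2\log(\Gamma_{t+1}/\Gamma_t)$. These terms sum to at most $2\log T$. Cauchy–Schwarz and the second bound in (4) give
$$
\begin{aligned}
\sum_t\varepsilon_t&\le2C+\Big(\mathbb E_x\sum_y\sum_{t:\,\Gamma_t\ge\bar\pi}\frac{\pi_t^2W_{r_t}^2}{\Gamma_t}\Big)^{1/2}\Big(\mathbb E_x\sum_y\sum_t\Gamma_tf_{r_t}^2\Big)^{1/2}\\
&\le2C+34\sqrt{\Lambda CLS}.
\end{aligned}
$$

**Step 3: tuning.** The bracket in (8) is at most
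$$16DRLC+272AL^{3/2}\sqrt{CS}-\frac S{2\kappa T}\le16DRLC+36992\,\kappa A^2L^3CT.$$
Hence
$$\operatorname{Reg}(T)\le18ALC+\frac{4L\log N}\kappa+41601\,\kappa A^2L^3CT.$$
If $C\le T$, the stated $\kappa$ bounds these terms by $22$, $400$ and $417$ times $AL^2\sqrt{CT\log N}$, respectively. If $C>T$, the theorem follows from $\operatorname{Reg}(T)\le2RT$. $\square$

### C.3 Proof of Theorem 4.3

**The class.** Let $m=\lceil\sqrt{Tw/(dK)}\rceil\ge\sqrt{c_0}$ and $\nu=e^{-1/(2\beta)}\le T^{-2}$. Prompts are uniform on $[d]\times[m]$, and those with first coordinate $i$ form group $i$.

The responses are $g,o,n_1,\dots,n_K$. The reference gives mass $4w$ to $o$, mass $\nu$ to each $n_k$, and the rest to $g$. Note that $K\nu\le w$.

A reward in the class marks one pair $(j,k)\in[m]\times[K]$ in each group $i$. It equals $\log w$ on $g$, zero on $o$, and $-1$ on the novel responses, except that $n_k$ has reward $+1$ at the marked prompt $(i,j)$. After a common shift, all rewards lie in $[0,R]$. We have $N=(mK)^d\le T^d$ and $C\le K+2$. The win rate is at least $4w\sigma(-1)\ge w$.

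**Regret counts mistakes.** At each prompt, let $B$ be the set of responses other than the one with the highest reward. Then $\pi^*(B)\le\nu$. At a marked prompt, this holds because the best response has unnormalized weight $1/\nu$ and the others have total weight at most one. At an unmarked prompt, $\pi^*(B)\le e^{-1/\beta}/(4w)\le\nu$.

The variational formula for KL, applied to the test function $\mathbf 1_B/(4\beta)$, gives
$$\beta\,\mathrm{KL}(\pi\|\pi^*)\ge\frac{\pi(B)}4-\beta\nu e^{1/(4\beta)}\ge\frac{\pi(B)}4-\frac1T.$$
Call a round with $y_t\in B$ a mistake. The regret is at least one quarter of the expected number of mistakes, minus one.

**Mistakes in one group.** Fix a group $i$ and the marks of all other groups. Let $P_v$ be the law of the interaction when group $i$ has mark $v=(j,k)$. Let $P_0$ be the auxiliary law with no mark in group $i$.

Put $Q=\lfloor mK/(1000w)\rfloor$. Stop observing after the learner has produced $Q$ novel responses in group $i$, or after round $T$ if that comes first. Let $Q_v$ count the observed rounds with prompt $(i,j)$ and $y_t=n_k$. Then $\sum_vQ_v\le Q$.

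Two label distributions whose logits differ by $2$ have KL divergence at most $2\max\sigma'$, with the maximum taken between the logits. This is always at most $1/2$, and it is at most $2ew$ when $n_k$ is compared with $g$. Averaging over the reference response, a round counted by $Q_v$ contributes at most $5w/2+2ew\le8w$. The only other contributions come from reference draws of $n_k$, and they total at most $T\nu/2$.

By the chain rule, the stopped laws satisfy
$$\frac1{mK}\sum_v\mathrm{KL}(P_0\|P_v)\le\frac{8wQ}{mK}+\frac1T\le0.009$$
for large $c_0$. At most two of the events $A_v=\{Q_v\ge Q/2\}$ can hold at once. Pinsker's and Jensen's inequalities therefore give
$$\frac1{mK}\sum_vP_v(A_v)\le\frac2{mK}+\sqrt{0.0045}\le0.2.$$

The number of visits to $(i,j)$ in all $T$ rounds is binomial with mean $T/(dm)\ge mK/(4w)\ge250Q$. By Chebyshev's inequality, it is at least $Q$ with probability at least $0.9$.

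Suppose that this happens and $A_v$ fails. If the budget $Q$ was reached, more than $Q/2$ of those novel responses were mistakes. Otherwise, more than $Q/2$ visits to $(i,j)$ were mistakes. Averaged over $v$, group $i$ thus contributes at least $0.35Q$ expected mistakes.

Now average over independent uniform marks and sum over the groups. Some reward in the class has
$$\operatorname{Reg}(T)\ge\frac{0.35\,dQ}4-1\ge c\,\frac{dmK}w\ge c\sqrt{\frac{dKT}w},$$
provided $c_0$ is large enough. $\square$
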